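\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}{\mathcal{N}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde O}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\fro}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Divergence of Bootstrap Ensembles from the Bayesian Posterior:\\ An Explicit Formula Along Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we compute the Kullback--Leibler (KL) divergence between a bootstrap ensemble and the Bayesian posterior over model parameters, at every stage of training. For smooth networks of width $N$, with fixed depth and data, it is given to within $N^{-1/2}\,\mathrm{polylog}\,N$ by a closed formula in three matrices: the prior covariance of the outputs, the tangent kernel, and the Gram matrix of the Hessians. The upper bound discards a super-polynomially small fraction of the particles; for gradient flow run to convergence, none is discarded. The formula yields a necessary and sufficient condition for descent. It also shows that the condition proposed by Milios, Michiardi and Filippone is not sufficient: a model with zero Hessian trace can finish farther from the posterior than it started. For shallow ReLU networks, one gradient step raises the divergence from $O(1)$ to at least $N^{1/2-o(1)}$.
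\end{abstract}

\section{Introduction}

A simple way to quantify the uncertainty of a neural network is to train many copies of it on randomly perturbed problems. In a bootstrap ensemble, each copy, or particle, sees noisy labels and is regularized towards its own draw from the prior. For linear models with Gaussian noise, the trained particles are exact posterior samples. For nonlinear models they are generally not, and one would like to know the size of the error.

Milios, Michiardi and Filippone \cite{MMF} posed this as a variational question: how does the KL divergence from the law of a particle to the posterior change during training? Their main result (Theorem~2 of \cite{MMF}) is a sufficient condition for the derivative of this divergence to be non-positive. The condition always holds if the Hessian of the model has zero trace. They conclude that training does not degrade the approximation for such models, including ReLU networks.

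Our aim is to determine the value of the divergence, and with it the direction in which it moves. Theorem~\ref{th:main} does so for models whose Hessian is small in operator norm, a class that contains wide smooth networks of any fixed depth. The error bound is uniform in time, independent of the number of parameters, and of optimal order up to logarithms. Theorem~\ref{th:descent} then characterizes descent and bounds the error that remains at convergence. The relevant measure of curvature is the Frobenius norm of the Hessian, which does not vanish with width.

These results also correct the earlier theorem. We give a smooth model with zero Hessian trace for which training increases the divergence. Theorem~\ref{th:relu} shows that wide shallow ReLU ensembles become asymptotically singular to the posterior after a single step. The Hessian trace does have a role: a weighted version of it gives an upper bound at convergence for every twice continuously differentiable model (Proposition~\ref{pr:general}).

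\section{Related work}

The scheme we study is known in inverse problems as randomized maximum likelihood \cite{Kitanidis,Oliver}, and it reached deep learning through \cite{Osband,Pearce}. Ba et al.\ \cite{Ba} give the joint density of the critical points and the perturbed data, and use it for importance weighting. They do not evaluate the divergence of the unweighted ensemble. Wild et al.\ \cite{Wild} prove convergence for ensembles that are modified by Langevin noise or repulsion. Tracking entropy through the Jacobians of gradient steps, in order to choose a stopping time, was proposed by Duvenaud et al.\ \cite{Duvenaud}.

Wide networks stay close to their linearization during training \cite{Jacot,Lee}, because their Hessians have small operator norm \cite{Liu}. Calvo-Ord\'o\~nez et al.\ \cite{Calvo} prove this for the anchored loss. The resulting predictions are Gaussian and in general differ from those of the posterior \cite{Lee}, which has motivated modified schemes that sample a tangent-kernel posterior \cite{He,Zanger}. A limit theorem for predictions can bound the divergence over parameters only from below.

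In parameter space, Tiwary et al.\ \cite{Tiwary} prove functional inequalities for posteriors of wide classification networks. The result closest to ours is due to Hron et al.\ \cite{Hron}. They show that transforming only the last layer of a prior sample gives an asymptotically exact posterior sample, and they compute the limiting divergence from the prior to the posterior. That limit is the value of our formula at time zero. We know of no earlier evaluation of the divergence at later times for a nonlinear model trained in all its parameters.

Our proofs borrow Ramer's form of the Gaussian change of variables \cite{Ramer} and Chatterjee's second-order Poincar\'e argument \cite{Chatterjee}. The determinant estimate in Proposition~\ref{pr:general} comes from submanifold geometry \cite{HK,Brendle}.

\section{Bootstrap ensembles}

Consider $n$ observations of a function $f(\mathbf{x};\theta)$ with noise $\norm(0,\sigma^2)$, and a prior $\norm(0,\alpha^2I_m)$ on $\theta\in\R^m$. Rescaling parameters and outputs, we take $\alpha=\sigma=1$. Let $y\in\R^n$ be the labels and $F_i(\theta)=f(\mathbf{x}_i;\theta)$. With $\varphi$ the standard normal density in any dimension, the posterior and the evidence are
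\[
p(\theta)=Z^{-1}\varphi(\theta)\,\varphi(F(\theta)-y),\qquad Z=\int\varphi(\theta)\,\varphi(F(\theta)-y)\,d\theta .
\]
We write $J\in\R^{n\times m}$ for the Jacobian of $F$, $H_i$ for the Hessian of $F_i$, and $a\cdot H=\sum_ia_iH_i$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\fro$.

\paragraph{Perturbed regression models}
In Algorithm~1 of \cite{MMF}, a particle draws independent $z\sim\norm(0,I_m)$ and $\xi\sim\norm(0,I_n)$. It starts at $\theta_0=z$ and descends the loss
\begin{equation}\label{eq:loss}
\tfrac12|\theta-z|^2+\tfrac12|F(\theta)-y-\xi|^2 .
\end{equation}
We treat both gradient descent with step size $h$, where $t\in\{0,1,\dots,\infty\}$, and gradient flow, where $t\in[0,\infty]$. The law of $\theta_t$ is $q_t$, and its law conditional on an event $\ev$ is $q_t^{\ev}$. The initial residual is
\[
s=y+\xi-F(z).
\]

\paragraph{Three kernels}
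Subtracting a constant from $F$ and $y$, we assume $\E F(z)=0$. Define the $n\times n$ prior averages
\begin{equation}
K=\E[FF^\top],\qquad \Theta=\E[JJ^\top],\qquad C_{ij}=\E\tr(H_iH_j).
\end{equation}
We assume $0<h\le(1+\|\Theta\|)^{-1}$ throughout. Let $U_t=(I-h(I+\Theta))^t$ for gradient descent and $U_t=e^{-t(I+\Theta)}$ for the flow, and put
\begin{align}
B_t&=(I+\Theta)^{-1}(I-U_t),\qquad
D_t=(I+\Theta)^{-1}(I+\Theta U_t^2)+B_tCB_t,\label{eq:D}\\
\Lambda(D)&=\tfrac12\Big[\tr\big((I+K)D\big)-n-\log\det\big((I+K)D\big)+y^\top\big(D-(I+K)^{-1}\big)y\Big].\label{eq:Lambda}
\end{align}

\section{Analysis of perturbed gradients}

We begin with linear models, where \eqref{eq:Lambda} is an elementary identity, and then turn to nonlinear ones.

\subsection{Bayesian linear models}

If $F(\theta)=J\theta$, then $K=\Theta$, $C=0$ and $\theta_t=z+J^\top B_ts$. Hence $q_t$ is Gaussian, with mean $J^\top B_ty$ and covariance $I-J^\top(I+\Theta)^{-1}(I-U_t^2)J$, and $q_\infty=p$. Evaluating the Gaussian divergence in the singular basis of $J$ gives $\kl[q_t\|p]=\Lambda(D_t)$, which decreases to zero.

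\subsection{Effect on the KL divergence}

Our assumption is geometric. It asks the Hessian to be small in operator norm, but allows its Frobenius norm to be of order one.

\begin{definition}\label{def:flat}
Let $0<\eps\le e^{-2}$, $\ell=\log(1/\eps)$ and $c\ge1$. A three times continuously differentiable model $F$ is \emph{$(\eps,c)$-flat} if there is a closed set $\mathcal G$ of prior probability at least $1/2$ such that, with $M(\theta)=\ell+\dist(\theta,\mathcal G)$,
\begin{equation}\label{eq:flat}
|\nabla F_i|\le M^c,\qquad \|H_i\|_\fro\le M^c,\qquad \|H_i\|\le\eps M^c,\qquad \|\partial_vH_i\|_\fro\le\eps M^c
\end{equation}
for all $\theta$, all $i$ and all unit vectors $v$.
\end{definition}

\begin{theorem}\label{th:main}
For all $n$ and $c$ there are $c_1$ and $\eps_0>0$ with the following property. Let $F$ be $(\eps,c)$-flat with $\eps\le\eps_0$, and let $|y|\le c$. There is an event $\ev$ of probability at least $1-e^{-\ell^2/4}$, not depending on $h$ or $t$, on which $\theta_t$ converges, and such that for every $t\le\infty$
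\begin{equation}\label{eq:main}
\big|\,\kl[q_t^{\ev}\|p]-\Lambda(D_t)\,\big|\le\eps\ell^{c_1}.
\end{equation}
Without conditioning:
\begin{enumerate}
\item[(a)] $\kl[q_t\|p]\ge\Lambda(D_t)-\eps\ell^{c_1}$ whenever $q_t$ is defined;
\item[(b)] \eqref{eq:main} holds for $q_0$, and, if $m\le\eps^{-c}$, for the limit $q_\infty$ of the gradient flow.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:flat}. The idea is to hold the initial residual $s$ fixed, in place of the label noise $\xi$. Training then displaces $z$ by almost exactly the gradient of the scalar function $(B_ts)\cdot F$. The Jacobian of this map gives the joint density of $(\theta_t,s)$, and the quadratic term of its log-determinant produces $C$. It remains to integrate out $s$. We do this by showing that its entropy given $\theta_t$ is asymptotically that of a Gaussian with precision $D_t$.

The order $\eps$ in \eqref{eq:main} cannot be improved (Appendix~\ref{app:evidence}). The theorem determines whether the divergence rises or falls between two times as soon as $\Lambda$ changes by more than $2\eps\ell^{c_1}$, so we now study $\Lambda$.

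\subsection{Conditions for descent}

\begin{theorem}\label{th:descent}
Let $F$ be flat, consider the gradient flow, and put $P_t=(I+\Theta)^{-1}(e^{t(I+\Theta)}-I)$.
\begin{enumerate}
\item[(a)] At a finite time $t$, we have $\frac{d}{dt}\Lambda(D_t)\le0$ for all labels $y$ if and only if
\begin{equation}\label{eq:criterion}
CP_t+P_tC\preceq2\Theta .
\end{equation}
This holds at all times if and only if $F$ is affine.
\item[(b)] If $n=1$ and $C>0$, then for every $y$ the function $\Lambda(D_t)$ decreases strictly until
\[
t_*=\frac1{1+\Theta}\log\Big(1+\frac{\Theta(1+\Theta)}{C}\Big),
\]
and increases strictly afterwards.
\item[(c)] At convergence,
\[
\frac{B_\infty CB_\infty}{2(1+\|K\|)}\preceq D_\infty-(I+K)^{-1}\preceq B_\infty CB_\infty .
\]
In particular, $\Lambda(D_\infty)=0$ if and only if $F$ is affine.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $F=\sum_{j\ge1}F^{(j)}$, where $F^{(j)}$ is the Hermite component of degree $j$ and has covariance $K_j$. Then $K=\sum K_j$, $\Theta=\sum jK_j$ and $C=\sum j(j-1)K_j$. Drop the index $t$ and put $A=I-\Theta B$. Expanding \eqref{eq:D} gives
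\begin{equation}\label{eq:D2}
D=A^2+B(\Theta+C)B .
\end{equation}
Let $G^\circ=\sum jF^{(j)}$. The vectors $BG^\circ-A\xi$ and $F-\xi$ have covariances $D$ and $I+K$, and their cross-covariance is $B\Theta+A=I$. By least squares,
\begin{equation}\label{eq:ls}
a^\top\big(D-(I+K)^{-1}\big)a=\min_{b}\E\big(a\cdot(BG^\circ-A\xi)-b\cdot(F-\xi)\big)^2\ge0 .
\end{equation}

(a) Differentiating,
\[
\dot D=U(CP+PC-2\Theta)U,\qquad 2\dot\Lambda=\tr\big[(I+K-D^{-1})\dot D\big]+y^\top\dot Dy .
\]
By \eqref{eq:ls}, $I+K-D^{-1}\succeq0$, so $\dot D\preceq0$ is sufficient. Taking $|y|$ large shows that it is necessary. If $F$ is affine, then $C=0$ and \eqref{eq:criterion} holds. Otherwise some eigenvector $v$ of $\Theta$ has $v^\top Cv>0$, and $v^\top(CP_t+P_tC)v\to\infty$.

(b) Here $\Lambda$ is strictly increasing in $D$ on $D\ge(1+K)^{-1}$, and $\dot D$ has the sign of $CP_t-\Theta$.

(c) At $t=\infty$ we have $A=B$. Put $X=(Ba)\cdot(G^\circ-F)$ and replace $b$ by $Ba+b$. The minimum in \eqref{eq:ls} becomes $\min_b\{\E(X-b\cdot F)^2+|b|^2\}$. It is at most $\E X^2$. It is at least $\E X^2/(1+\|K\|)$, by Cauchy--Schwarz applied to
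\[
\|X\|_{L^2}\le\|X-b\cdot F\|_{L^2}+\|K\|^{1/2}|b| .
\]
The covariance of $G^\circ-F$ is $\sum(j-1)^2K_j$, which lies between $C/2$ and $C$. Finally, for $D\succeq(I+K)^{-1}$, the function $\Lambda$ vanishes only at $D=(I+K)^{-1}$.
\end{proof}

\paragraph{Example -- Zero Hessian trace}
In our notation, the condition of \cite[Theorem~2]{MMF} asks that the mean squared gradient of \eqref{eq:loss} be at least $\E\sum_i(F_i-y_i)\tr H_i$. Take $n=1$ and
\[
F(\theta)=(6N)^{-1/2}\sum_{j=1}^N\theta_{j1}\theta_{j2}\theta_{j3}.
\]
The Hessian has zero diagonal, so that condition holds at all times. For large $N$ the model is flat, with $\eps=N^{-1/2}$ and $\mathcal G=\{\|\theta\|_\infty\le\ell\}$. Its kernels are $K=1/6$, $\Theta=1/2$ and $C=1$. Thus $D_0=1$, $D_\infty=10/9$, and
\[
\Lambda(D_\infty)-\Lambda(D_0)=\tfrac12\big(\tfrac7{54}-\log\tfrac{10}9\big)+\tfrac{y^2}{18}>0.012 .
\]
By Theorem~\ref{th:main}(a,b), for any fixed label and all large $N$ and $t$,
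\[
\kl[q_t\|p]\ge\kl[q_0\|p]+0.01 .
\]
This holds without conditioning, for the flow and for every step size $h\le2/3$. The trained ensemble is therefore worse than the prior. The argument of \cite{MMF} breaks down because it treats the particle as independent of its perturbation, although $\theta_0=z$. In addition, the variance term in Lemma~1 of that paper has the wrong sign.

\paragraph{Example -- Passing through the posterior}
The model $F=N^{-1/2}\sum_j\theta_{j1}\theta_{j2}$ is flat in the same way, with $K=1$ and $\Theta=C=2$. At $t_*=\frac13\log4$ we find $D_{t_*}=1/2=(1+K)^{-1}$, so $\kl[q^{\ev}_{t_*}\|p]\to0$ as $N\to\infty$. The ensemble reaches the posterior at a finite time and then leaves it, ending at $D_\infty=5/9$.

\subsection{Neural networks}

Consider $L$ hidden layers of width $N$, with standard normal weights and biases:
\begin{equation}\label{eq:net}
\zeta_1=W_1\mathbf{x}+\beta_1,\qquad \zeta_{l+1}=N^{-1/2}W_{l+1}\phi(\zeta_l)+\beta_{l+1},\qquad f=\zeta_{L+1}\in\R .
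\end{equation}
Other values of $\alpha$ and $\sigma$ only rescale $f$ and the argument of $\phi$.

\begin{proposition}\label{pr:net}
Fix the inputs and the depth $L\ge1$, and let $\phi$ have bounded continuous derivatives of orders one to three. There is $c$ such that \eqref{eq:net} is $(N^{-1/2},c)$-flat for all large $N$. If $\phi$ is not constant, then $\liminf_N\Lambda(D_\infty)>0$.
\end{proposition}

The proof is in Appendix~\ref{app:smooth}. Theorem~\ref{th:main} thus applies to tanh, softplus and GELU networks. For these, the divergence at convergence stays bounded away from zero as the width grows.

\paragraph{Remarks on piecewise-linear models}
The second derivative of a ReLU is a point mass and is not square integrable. This suggests $C=\infty$ and an unbounded divergence. The next theorem, proved in Appendix~\ref{app:relu}, confirms it.

\begin{theorem}\label{th:relu}
Let $f(\mathbf{x};\theta)=N^{-1/2}\sum_{j=1}^Nv_j\max(w_j\cdot\mathbf{x},0)$. Fix data in which $\mathbf{x}_1\ne0$ and no other input is a multiple of $\mathbf{x}_1$. Fix the step size, the number of steps $t\ge1$, and $\kappa\in(0,1/2)$. As $N\to\infty$, we have $\kl[q_0\|p]=O(1)$, whereas the total variation distance between $q_t$ and $p$ tends to $1$, and $\kl[q_t\|p]\ge N^{1/2-\kappa}$ for all large $N$.
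\end{theorem}

\paragraph{Remarks on arbitrary smooth models}
Without flatness, an upper bound at convergence survives. It involves second derivatives only through a weighted trace, and it does not need the centering of $F$.

\begin{proposition}\label{pr:general}
Let $F$ be twice continuously differentiable, and let $q$ be the law of any measurably chosen local minimizer of \eqref{eq:loss}. Put $\tau_i=\tr[(I+J^\top J)^{-1}H_i]$ and
\[
\hat Z(\theta)=\norm\big(y;\,F-J\theta+\tau,\;I+JJ^\top\big).
\]
Then $q\le pZ/\hat Z$ almost everywhere. Hence $\kl[q\|p]\le\log Z-\E_q\log\hat Z$, with equality for affine $F$.
\end{proposition}

\begin{proof}
We change variables as in \cite{Ba}. At a stationary point $\theta$ with residual $r=F(\theta)-y-\xi$,
\[
(z,\xi)=\Phi(\theta,r):=(\theta+J^\top r,\;F-y-r).
\]
By the area formula, for any measurable choice of stationary point, $(\theta,r)$ has a density bounded by
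\begin{equation}\label{eq:area}
\varphi(\Phi)\,|\det\nabla\Phi|=\varphi(\theta+J^\top r)\,\varphi(F-y-r)\,\big|\det(I+J^\top J+r\cdot H)\big| .
\end{equation}
The last matrix is the Hessian of the loss, so it is positive semidefinite at a local minimizer. For symmetric $X\succeq-I$ we have $\det(I+X)\le e^{\tr X}$. The determinant in \eqref{eq:area} is therefore at most $\det(I+JJ^\top)e^{r\cdot\tau}$ at such points. The Gaussian integral over $r$ of the resulting bound equals $\varphi(\theta)\varphi(F-y)/\hat Z(\theta)$. For affine $F$, we have $\hat Z=Z$.
\end{proof}

\section{Conclusions}

We have computed the divergence between a bootstrap ensemble and the posterior throughout training, for flat models and in particular for wide smooth networks. Even when each particle is well described by a linearized model, the law of the particles retains a curvature effect of order one. The matrix $C$ measures this effect. Together with $K$ and $\Theta$, it determines when training helps and how much error remains.

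Several questions remain open. Our constants depend on $n$, so growing datasets are not covered. Except in the cases of Theorem~\ref{th:main}(b), the upper bound requires discarding a rare event. Theorem~\ref{th:relu} treats one hidden layer only. Finally, these results concern parameters, and a large divergence there does not by itself imply poor predictions.

\appendix

\section{Detailed derivation for flat models}\label{app:flat}

Constants depend only on $n$ and $c$, and $\eps$ is small. We write $X\lesssim Y$ or $X=\Ot(Y)$ if $|X|\le\ell^{c'}Y$ for a constant $c'$. The symbols $\Ot_\fro$ and $\Ot_2$ denote such bounds in Frobenius norm and in $L^2$. A quantity is \emph{negligible} if it is $\Ot(e^{-c'\ell^2})$ for a constant $c'>0$; it is then smaller than any fixed power of $\eps$. For a vector field $v$, $\nabla v$ is its Jacobian.

We use three standard facts about $z\sim\norm(0,I_m)$ \cite{Ledoux,Nualart}.
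\begin{itemize}
\item \emph{Isoperimetry.} If a set has probability at least $1/4$, the distance from $z$ to it exceeds $1+u$ with probability at most $e^{-u^2/2}$, for all $u\ge0$.
\item \emph{Poincar\'e inequality.} $\operatorname{Var}\psi\le\E|\nabla\psi|^2$.
\item \emph{Integration by parts.} For bounded Lipschitz fields $v,v'$, put $\delta v=z\cdot v-\tr\nabla v$. If $\psi,\nabla\psi\in L^2$, then
\begin{equation}\label{eq:ibp}
\E[\psi\,\delta v]=\E[\nabla\psi\cdot v],\qquad \E[\delta v\,\delta v']=\E[v\cdot v'+\tr(\nabla v\nabla v')].
\end{equation}
\end{itemize}

\subsection{Concentration of the kernels}

\begin{lemma}\label{le:conc}
There is a closed set $\mathcal G'$ of prior probability at least $1/4$ with the following property. Put $d=\dist(\cdot,\mathcal G')$, redefine $M=\ell+d$, and enlarge $c$. Then \eqref{eq:flat} holds everywhere, together with
\[
|F|\le M^c,\qquad \|JJ^\top-\Theta\|\le\eps M^c,\qquad |\tr(H_iH_j)-C_{ij}|\le\eps M^c .
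\]
Moreover, $\|K\|+\|\Theta\|+\|C\|\lesssim1$.
\end{lemma}

\begin{proof}
By isoperimetry, every fixed moment of $M(z)$ is $\Ot(1)$. This bounds $\Theta$ and $C$, and the Poincar\'e inequality bounds $K$. The functions $\nabla F_i\cdot\nabla F_j$ and $\tr(H_iH_j)$ have gradients of norm at most $2\eps M^{2c}$, so their variances are $\Ot(\eps^2)$. By Chebyshev's inequality, there is a closed $\mathcal G'\subset\mathcal G$ of probability at least $1/4$ on which the three quantities are $\Ot(1)$, $\Ot(\eps)$ and $\Ot(\eps)$. For general $\theta$, integrate the gradient bounds along a shortest segment to $\mathcal G'$.
\end{proof}

\subsection{Trajectories and their Jacobians}

For fixed $s\in\R^n$, let $u_t(z,s)$ be the displacement $\theta_t-z$ of the particle with label noise $\xi=s-y+F(z)$. Derivatives are taken in $z$, with $s$ held fixed. The bounds on $u_t$ below are of the usual linearization type \cite{Lee,Calvo}. The entropy calculation also needs the bound on $\nabla u_t$.

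\begin{lemma}\label{le:traj}
Let $\ell\le\rho\lesssim1$ and $|s|\le\rho$, and put $a_t=B_ts$. On $\{d<23\rho\}$, the limit $u_\infty$ exists and $u_t$ is locally Lipschitz. Uniformly in $h$ and $t\le\infty$,
\[
|u_t|\le2\rho,\qquad u_t=J(z)^\top a_t+\Ot(\eps),\qquad \nabla u_t=a_t\cdot H(z)+\Ot_\fro(\eps)\quad\text{a.e.}
\]
\end{lemma}

\begin{proof}
Consider gradient descent first. With $J_t=J(z+u_t)$ and $r_t=F(z+u_t)-F(z)-s$,
\[
u_{t+1}=(1-h)u_t-hJ_t^\top r_t,\qquad a_{t+1}=(1-h)a_t-h(\Theta a_t-s),
\]
and $u_0=0$, $a_0=0$. We have $M\lesssim1$ on the ball of radius $2\rho$ around $z$. Put $W=I-h(I+J_0^\top J_0)$. Since $\|J_0J_0^\top-\Theta\|\le1/2$, the eigenvalues of $W$ lie in $[-h/2,1-h]$, so $\|W\|\le1-h/2$.

Let $\hat u_t=J_0^\top a_t$. Then $|\hat u_t|^2\le a_t^\top(I+\Theta)a_t\le\rho^2$, and
\[
\hat u_{t+1}=W\hat u_t+hJ_0^\top s+h\Ot(\eps).
\]
As long as $|u_t|\le2\rho$, we have $J_t=J_0+\Ot(\eps)$ and $r_t=J_0u_t-s+\Ot(\eps)$, so $u_t$ obeys the same relation. Hence
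\[
|u_{t+1}-\hat u_{t+1}|\le(1-h/2)|u_t-\hat u_t|+h\Ot(\eps).
\]
By induction, $u_t-\hat u_t=\Ot(\eps)$ and $|u_t|\le2\rho$ for all $t$. It follows that $r_t=\Theta a_t-s+\Ot(\eps)$.

Next put $X_t=\nabla u_t$ and $Y_t=J_t^\top J_t+r_t\cdot H(z+u_t)$. Differentiating the recursion gives
\[
X_{t+1}=\big((1-h)I-hY_t\big)X_t-h\,r_t\cdot H(z+u_t)-hJ_t^\top(J_t-J_0).
\]
The matrix multiplying $X_t$ is within $h\Ot(\eps)$ of $W$ in operator norm, so its norm is at most $1-h/4$. The matrix $\hat X_t=a_t\cdot H(z)$ satisfies
\[
\hat X_{t+1}=(1-h)\hat X_t-h(\Theta a_t-s)\cdot H(z).
\]
We compare the two recursions using
\begin{gather*}
\|Y_t\hat X_t\|_\fro\le\|Y_t\|_\fro\|\hat X_t\|\lesssim\eps,\qquad \|J_t^\top(J_t-J_0)\|_\fro\lesssim\eps,\\
r_t\cdot H(z+u_t)=(\Theta a_t-s)\cdot H(z)+\Ot_\fro(\eps).
\end{gather*}
The result is $\|X_{t+1}-\hat X_{t+1}\|_\fro\le(1-h/4)\|X_t-\hat X_t\|_\fro+h\Ot(\eps)$, which proves the claim for finite $t$.

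The same norm bound shows that the update has Lipschitz constant at most $1-h/4$ on $\{|u|\le2\rho\}$, so the iterates converge. The flow is a limit of gradient descent as $h\to0$. It therefore stays in this ball, where the loss is strongly convex, and it converges too. The estimates pass to all these pointwise limits. For the derivative, this holds because an almost-everywhere bound on $\|\nabla(u_t-J^\top a_t)\|_\fro$ is preserved under weak-$*$ limits.
\end{proof}

\subsection{Gaussian change of variables}

Let $v$ be a bounded Lipschitz field on $\R^m$ with $\|\nabla v\|\le1/2$. Then $\mathrm{id}+v$ is a bi-Lipschitz bijection. Thus
\[
\mathcal L_v(z)=\log\frac{\varphi(z+v)\det(I+\nabla v)}{\varphi(z)}
\]
satisfies $\E e^{\mathcal L_v}=1$. The power series of the log-determinant gives
\begin{equation}\label{eq:ramer}
\big|\mathcal L_v+\delta v+\tfrac12|v|^2+\tfrac12\tr[(\nabla v)^2]\big|\le\|\nabla v\|\,\|\nabla v\|_\fro^2 .
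\end{equation}

Let $\chi_0$ be a $1$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $\{d\le\ell\}$ and to $0$ on $\{d\ge\ell+1\}$. Define $G_i=\delta(\chi_0\nabla F_i)$. By \eqref{eq:ibp}, up to negligible errors,
\begin{equation}\label{eq:G}
\E G=0,\qquad \E[GF^\top]=\Theta,\qquad \E[GG^\top]=\Theta+C .
\end{equation}
Choose $\lambda>0$ with $1/\lambda\lesssim1$ so that $v=\pm\lambda\chi_0\nabla F_i$ has $|v|\le1$ and $\|\nabla v\|_\fro\le1/2$. Then \eqref{eq:ramer} gives $-\delta v\le\mathcal L_v+1$, so $\E e^{\pm\lambda G_i}\le e$. Consequently every fixed moment of $G$ is $\Ot(1)$, and $|G|\lesssim1$ outside an event of negligible probability.

For $|a|\lesssim1$, call a Lipschitz field $v$ an \emph{$a$-shift} if it satisfies the following, with derivative bounds understood almost everywhere:
\begin{itemize}
\item on $\R^m$, $\|\nabla v\|\le1/2$ and $|v|+\|\nabla v\|_\fro\lesssim1$;
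\item on $\{d<\ell\}$, $v=J^\top a+\Ot(\eps)$ and $\nabla v=a\cdot H+\Ot_\fro(\eps)$.
\end{itemize}

\begin{lemma}\label{le:shift}
For an $a$-shift $v$ and $z\sim\norm(0,I_m)$,
\[
\mathcal L_v=-a\cdot G-\tfrac12a^\top(\Theta+C)a+\Ot_2(\eps),\qquad \|F(z+v)-F(z)-\Theta a\|_{L^4}\lesssim\eps .
\]
\end{lemma}

\begin{proof}
The field $v-\chi_0J^\top a$ and the Frobenius norm of its Jacobian are $\Ot(\eps)$ on $\{d<\ell\}$, and $\Ot(1)$ elsewhere. By \eqref{eq:ibp}, $\delta v=a\cdot G+\Ot_2(\eps)$. On $\{d<\ell\}$, Lemma~\ref{le:conc} shows that
\[
|v|^2-a^\top\Theta a,\qquad \tr[(\nabla v)^2]-a^\top Ca,\qquad \|\nabla v\|,\qquad F(z+v)-F(z)-\Theta a
\]
are all $\Ot(\eps)$. The complement has negligible probability, and there these quantities are bounded by a fixed power of $M$. Now apply \eqref{eq:ramer}.
\end{proof}

\subsection{The evidence}\label{app:evidence}

\begin{lemma}\label{le:Z}
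$\log Z=\log\norm(y;0,I+K)+\Ot(\eps)$.
\end{lemma}

\begin{proof}
We follow \cite{Chatterjee}. Fix $\omega\in\R^n$ and put $\psi=\omega\cdot F$. With $z'$ an independent copy of $z$, let
\[
\Gamma(z)=\int_0^1\nabla\psi(z)\cdot\E_{z'}\nabla\psi\big(uz+\sqrt{1-u^2}\,z'\big)\,du .
\]
The Gaussian covariance identity gives $\E\Gamma=\omega^\top K\omega$ and $\E[\psi e^{ix\psi}]=ix\,\E[\Gamma e^{ix\psi}]$. By \eqref{eq:flat} and the Poincar\'e inequality, $\Gamma$ has standard deviation $\Ot(\eps|\omega|^2)$. Thus $\Psi(x)=\E e^{ix\psi}$ satisfies
\[
\Psi'(x)=-x\,\omega^\top K\omega\,\Psi(x)+\Ot(\eps|\omega|^2)\qquad(0\le x\le1),
\]
and so $\E e^{i\omega\cdot F}=e^{-\omega^\top K\omega/2}+\Ot(\eps|\omega|^2)$. Substituting into
\[
Z=(2\pi)^{-n}\int e^{-|\omega|^2/2-i\omega\cdot y}\,\E e^{i\omega\cdot F}\,d\omega
\]
gives $Z=\norm(y;0,I+K)+\Ot(\eps)$. Since $1/\norm(y;0,I+K)\lesssim1$, we may take logarithms.
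\end{proof}

Directly from the definition of $p$,
\begin{equation}\label{eq:zero}
\kl[q_0\|p]=\log Z+\tfrac n2\log2\pi+\tfrac12(\tr K+|y|^2)=\Lambda(I)+\log\frac{Z}{\norm(y;0,I+K)} .
\end{equation}
This identity shows that the order $\eps$ in Theorem~\ref{th:main} is attained. For the flat model $F=(2N)^{-1/2}\sum_{j\le N}(\theta_j^2-1)$ with $\eps=N^{-1/2}$, expanding the characteristic function gives
\[
Z=\norm(y;0,2)-\tfrac{\sqrt2}3\eps\,\partial_y^3\norm(y;0,2)+O(\eps^2).
\]
The middle term is nonzero at $y=1$.

\subsection{Proof of Theorem \ref{th:main}}

Fix $t$ and drop it from the notation. Put $A=I-\Theta B$ and $w=BG(z)-A\xi$. By \eqref{eq:D}, $D\succeq(I+\Theta)^{-1}$, so $\|D\|+\|D^{-1}\|\lesssim1$. By \eqref{eq:D2} and \eqref{eq:G}, up to negligible errors,
\begin{equation}\label{eq:mom}
\E[ss^\top]=S:=I+K+yy^\top,\qquad \E[ww^\top]=D,\qquad \E[ws^\top]=-I .
\end{equation}
Let $\ev=\{d(z)<\ell,\ |\xi|\le\ell\}$, which has the stated probability. Choose $\rho\ge\ell$ to be a fixed power of $\ell$, independent of $h$ and $t$, so large that:
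\begin{itemize}
\item $|s|\le\rho$ on $\ev$;
\item the event $\mathcal A=\{|s|+|D^{-1}w|\le\rho/2\}$ fails with negligible probability;
\item $\norm(0,D^{-1})$ has negligible mass outside the ball of radius $\rho/2$.
\end{itemize}
By Lemma~\ref{le:traj}, the particle converges on $\ev$.

In Steps 1--4 we condition on $|s|\le\rho$, and write $\bar\E$ for the resulting expectation. This changes \eqref{eq:mom} only negligibly. The pair $(z,s)$ then has density $\gamma\,\varphi(z)\varphi(s-y+F(z))$ on $\{|s|\le\rho\}$, where $\gamma-1$ is negligible. This density is at most $2\varphi(z)$, and the ball has volume $\Ot(1)$. Therefore \emph{a term that is $\Ot_2(\eps)$ under $z\sim\norm(0,I_m)$, uniformly over fixed $|s|\le\rho$, is also $\Ot_2(\eps)$ under $\bar\E$.} When $s$ is fixed, $\xi$ stands for $s-y+F(z)$.

\paragraph{Step 1: an invertible version of training.}
Let $\chi$ be a $(16\rho)^{-1}$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $\{d\le6\rho\}$ and to $0$ on $\{d\ge22\rho\}$. Put
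\[
v_s=\chi\,u(\cdot,s),\qquad T_s=\mathrm{id}+v_s,\qquad \bar\theta=T_s(z).
\]
On $\ev$ we have $\bar\theta=\theta_t$. By Lemma~\ref{le:traj}, $\|\nabla v_s\|\le1/8+\Ot(\eps)\le1/5$, and $v_s$ is a $Bs$-shift. The pair $(\bar\theta,s)$ has a positive density $g$ on $\R^m\times\{|s|\le\rho\}$, given by
\begin{equation}\label{eq:g}
g(T_sz,s)=\gamma\,\varphi(z)\,\varphi(s-y+F(z))/\det\nabla T_s(z).
\end{equation}
Let $\bar q$ be the law of $\bar\theta$. We evaluate the two terms of
\begin{equation}\label{eq:chain}
\kl[\bar q\|p]=\bar\E\log\frac{g(\bar\theta,s)}{p(\bar\theta)}+\mathcal H,\qquad \mathcal H=-\bar\E\log g(s\mid\bar\theta).
\end{equation}
The estimates below also show that both terms are finite.

\paragraph{Step 2: the joint term.}
By \eqref{eq:g},
\[
\log\frac{g(\bar\theta,s)}{p(\bar\theta)}=\log(\gamma Z)-\mathcal L_{v_s}-\tfrac12|\xi|^2+\tfrac12|F(\bar\theta)-y|^2 .
\]
Lemma~\ref{le:shift} evaluates $\mathcal L_{v_s}$. It also gives $F(\bar\theta)-y=\xi-As$, up to an error $\Ot(\eps)$ in $L^4$. Using \eqref{eq:D2}, we get
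\begin{equation}\label{eq:joint}
\log\frac{g(\bar\theta,s)}{p(\bar\theta)}=\log Z+s\cdot w+\tfrac12s^\top Ds+\Ot_2(\eps).
\end{equation}
By \eqref{eq:mom}, the expectation is $\log Z-n+\frac12\tr(DS)+\Ot(\eps)$.

\paragraph{Step 3: the conditional entropy.}
We claim that
\begin{equation}\label{eq:H}
\mathcal H=\tfrac12\log\det(2\pi D^{-1})+\tfrac n2+\Ot(\eps).
\end{equation}
Fix $s$ and $s'$ in the ball of radius $\rho$. Put $\Delta=s'-s$, and write $z'=T_{s'}^{-1}T_sz=z+v(z)$. Then
\[
v=v_s(z)-v_{s'}(z'),\qquad \nabla v=(I+\nabla v_{s'}(z'))^{-1}\big(\nabla v_s(z)-\nabla v_{s'}(z')\big).
\]
So $|v|\le4\rho$, $\|\nabla v\|\le1/2$ and $\|\nabla v\|_\fro\lesssim1$. If $d(z)<\ell$, then $d(z')<5\rho$, and $\chi=1$ near both points. In that case \eqref{eq:flat} gives $J(z')=J(z)+\Ot(\eps)$ and $H_i(z')=H_i(z)+\Ot_\fro(\eps)$. Lemma~\ref{le:traj} now shows that $v$ is a $(-B\Delta)$-shift.

By Lemma~\ref{le:shift}, $s'-y+F(z')=\xi+A\Delta$, up to an error $\Ot(\eps)$ in $L^4$. Hence \eqref{eq:g} yields
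\begin{equation}\label{eq:ratio}
\log\frac{g(T_sz,s')}{g(T_sz,s)}=\mathcal L_v+\tfrac12|\xi|^2-\tfrac12|s'-y+F(z')|^2=Q+R,
\end{equation}
where $Q=\Delta\cdot w-\frac12\Delta^\top D\Delta$, and $R=R(z,s,s')$ is $\Ot_2(\eps)$ uniformly in $s$ and $s'$.

\emph{Upper bound.} Let $e_i$ be the coordinate vectors of $\R^n$. Define a function of $\theta$ alone by
\[
\hat s(\theta)=D^{-1}\Big(\log\frac{g(\theta,e_i)}{g(\theta,0)}+\tfrac12D_{ii}\Big)_{i\le n}.
\]
Subtracting \eqref{eq:ratio} at $s'=0$ from \eqref{eq:ratio} at $s'=e_i$ gives $\hat s(\bar\theta)=s+D^{-1}w+\Ot_2(\eps)$. By Gibbs' inequality,
\[
\mathcal H\le-\bar\E\log\norm\big(s;\hat s(\bar\theta),D^{-1}\big)=\tfrac12\log\det(2\pi D^{-1})+\tfrac12\bar\E[w^\top D^{-1}w]+\Ot(\eps).
\]
By \eqref{eq:mom}, this is the upper bound in \eqref{eq:H}.

\emph{Lower bound.} Let $\nu$ be any probability density on the ball, possibly depending on $(z,s)$. By \eqref{eq:ratio} and Jensen's inequality,
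\[
-\log g(s\mid\bar\theta)=\log\int_{|s'|\le\rho}e^{Q+R}\,ds'\ge\int\nu\,(Q-\log\nu)\,ds'-\int\nu\,|R|\,ds' .
\]
On $\mathcal A$, take $\nu\propto e^Q$. This is $\norm(s+D^{-1}w,D^{-1})$ restricted to the ball, which carries all but a negligible part of its mass. The first integral on the right is then $\frac12\log\det(2\pi D^{-1})+\frac12w^\top D^{-1}w$, up to a negligible error. Off $\mathcal A$, take $\nu$ uniform. The first integral is then $\Ot(1+|w|)$, and contributes negligibly to the expectation. In both cases $\nu\lesssim1$, so $\bar\E\int\nu|R|\,ds'\lesssim\eps$. Taking expectations proves \eqref{eq:H}.

Combining \eqref{eq:chain}, Step 2, \eqref{eq:H} and Lemma~\ref{le:Z}, we obtain
\begin{equation}\label{eq:bar}
\kl[\bar q\|p]=\Lambda(D)+\Ot(\eps).
\end{equation}

\paragraph{Step 4: return to the algorithm.}
For a mixture $q=(1-\eta)q'+\eta q''$,
\begin{equation}\label{eq:mix}
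0\le(1-\eta)\kl[q'\|p]+\eta\,\kl[q''\|p]-\kl[q\|p]\le\eta\log(e/\eta)
\end{equation}
whenever $\kl[q\|p]<\infty$. Indeed, the middle expression is the mutual information between a sample and the component it came from.

Apply this to $\bar q$, with $q'=q_t^{\ev}$ and $q''$ the law of $\bar\theta$ given $\ev^c$. Here $\eta$ is negligible. Given $\ev^c$, the density of $(\bar\theta,s)$ is at most $g/\eta$. By data processing, \eqref{eq:joint} and Cauchy--Schwarz,
\[
\eta\,\kl[q''\|p]\le\bar\E\Big[1_{\ev^c}\log\frac{g(\bar\theta,s)}{\eta\,p(\bar\theta)\varphi(s)}\Big]\lesssim\sqrt\eta .
\]
Since $\Lambda(D)\lesssim1$, equations \eqref{eq:bar} and \eqref{eq:mix} give \eqref{eq:main}.

\paragraph{Step 5: removing the conditioning.}
Part (a) is trivial if $\kl[q_t\|p]=\infty$. Otherwise it follows from \eqref{eq:mix} applied to $q_t$, dropping the nonnegative term $\eta\,\kl[q''\|p]$. Part (b) at $t=0$ follows from \eqref{eq:zero} and Lemma~\ref{le:Z}.

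Finally, consider the flow. The loss decreases along it, so $|\theta_t-z|^2+|r_t|^2\le|s|^2$ for every particle. Apply Sard's theorem to the map $\Phi$ of Proposition~\ref{pr:general}. For almost every $(z,\xi)$, all stationary points of the loss are nondegenerate, hence isolated. The bounded trajectory therefore converges to a stationary point $\theta$, with residual $r$.

Let $\eta$ be the probability of $\ev^c$, and $q''$ the law of $\theta$ given $\ev^c$. By \eqref{eq:area} and data processing,
\[
\eta\,\kl[q''\|p]\le\E\Big[1_{\ev^c}\log\frac{\varphi(z)\varphi(\xi)\,|\det(I+J^\top J+r\cdot H)|}{\eta\,p(\theta)\varphi(r)}\Big].
\]
Since $Z\le1$, the logarithm is at most
\[
\log(1/\eta)+O(1)+|z||s|+|s|^2+(|s|+|\xi|)^2+\sqrt m\,\|J^\top J+r\cdot H\|_\fro .
\]
We have $M(\theta)\le M(z)+|s|$, so the terms after the first are $\Ot_2(\sqrt m)$. Hence $\eta\,\kl[q''\|p]\lesssim\sqrt{\eta m}$, which is negligible when $m\le\eps^{-c}$. Convexity of the divergence gives the upper bound for $q_\infty$, and (a) gives the lower bound. \qed

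\section{Results for neural networks}

\subsection{Proof of Proposition \ref{pr:net}}\label{app:smooth}

Put $\eps=N^{-1/2}$ and fix an input. Define the backpropagated vectors
\[
\gamma_{L+1}=1,\qquad b_l=\eps W_{l+1}^\top\gamma_{l+1},\qquad \gamma_l=\Sigma_lb_l,\qquad\text{where }\Sigma_l=\diag\phi'(\zeta_l).
\]
Let $P_l$ be the Jacobian of $\zeta_l$ in $\theta$. Then $P_1$ is constant, and
\begin{equation}\label{eq:P}
P_{l+1}=E_{l+1}+\eps W_{l+1}\Sigma_lP_l .
\end{equation}
Here $E_{l+1}$ maps a parameter increment with components $(V,v)$ in layer $l+1$ to $\eps V\phi(\zeta_l)+v$. Let $R=1+\max_l\eps(\|W_l\|+|\beta_l|)$. By induction over layers,
\begin{equation}\label{eq:poly}
\eps|\zeta_l|,\quad \eps|\phi(\zeta_l)|,\quad \|P_l\|,\quad |\gamma_l|\qquad\text{are bounded by a fixed polynomial in }R .
\end{equation}
Under the prior, every fixed moment of $R$ is bounded uniformly in $N$.

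\paragraph{The set $\mathcal G$.}
Let $\mathcal G$ be the set where $R\le\ell$ and $\|b_l\|_\infty\le\eps\ell^{c_0}$ for all layers and training inputs. We show by the usual Gaussian conditioning argument that its probability tends to one if $c_0$ is large enough.

Write $\zeta_{l+1}=(W_{l+1},\beta_{l+1})\tilde x$ with $\tilde x=(\eps\phi(\zeta_l),1)$. Condition on $\zeta_{l+1}$ and on the parameters of all other layers; these determine $\tilde x$ and $\gamma_{l+1}$. Then $b_{l,j}/\eps$ is Gaussian, with variance at most $|\gamma_{l+1}|^2$ and mean $\tilde x_j(\zeta_{l+1}\cdot\gamma_{l+1})/|\tilde x|^2$. Since $|\tilde x|\ge1$, the mean has absolute value at most $|\phi(\zeta_{l,j})|\,\eps|\zeta_{l+1}|\,|\gamma_{l+1}|$.

Given the earlier layers, $\zeta_{l,j}$ is itself a centered Gaussian. Its variance is $1+\eps^2|\phi(\zeta_{l-1})|^2$, or $1+|\mathbf{x}|^2$ if $l=1$. With probability tending to one, all these $O(N)$ Gaussians lie within $\ell$ standard deviations of their means. Together with \eqref{eq:poly}, this proves the claim.

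\paragraph{Derivative bounds.}
Write $X\preccurlyeq Y$ if $X\le M^{c'}Y$ for all $\theta$ and some constant $c'$. Since $R\le2M$, the quantities in \eqref{eq:poly} are $\preccurlyeq1$. This includes $|\nabla f|=\|P_{L+1}\|$. Let a dot denote differentiation in a unit direction. Then
\[
|\dot\zeta_l|\preccurlyeq1,\qquad \|\dot\Sigma_l\|_\fro\preccurlyeq1,\qquad \|\dot W_l\|_\fro\le1,\qquad \|\dot E_{l+1}\|_\fro\le|\Sigma_l\dot\zeta_l|\preccurlyeq1 .
\]
Differentiating \eqref{eq:P} therefore gives $\|\dot P_l\|_\fro\preccurlyeq1$.

Next we show that $|\dot b_l|$, $\|b_l\|_\infty$ and $|\dot\gamma_l|$ are $\preccurlyeq\eps$, by downward induction from $\dot\gamma_{L+1}=0$. The first bound follows from $\dot b_l=\eps\dot W_{l+1}^\top\gamma_{l+1}+\eps W_{l+1}^\top\dot\gamma_{l+1}$. Integrating it along a shortest segment to $\mathcal G$ gives the second. The third follows from $\dot\gamma_l=\dot\Sigma_lb_l+\Sigma_l\dot b_l$ and $|\dot\Sigma_lb_l|\le\|\dot\Sigma_l\|_\fro\|b_l\|_\infty$.

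Let $Q_l$ map a parameter increment to $\eps V^\top\gamma_{l+1}$, with $V$ as above. Let $S_l$ be diagonal with entries $b_{l,j}\phi''(\zeta_{l,j})$. Differentiating \eqref{eq:net} twice gives
\[
\nabla^2f=\sum_{l=1}^L\big(P_l^\top S_lP_l+Q_l^\top\Sigma_lP_l+P_l^\top\Sigma_lQ_l\big).
\]
We have $\|Q_l\|=\eps|\gamma_{l+1}|$ and $\|\dot Q_l\|_\fro=|\dot\gamma_{l+1}|$. So each product contains one factor $X$, either $S_l$ or $Q_l$, with $\|X\|+\|\dot X\|_\fro\preccurlyeq\eps$. For the other factors this sum is $\preccurlyeq1$. The last two bounds in \eqref{eq:flat} follow. The Hessian has rank at most $3LN$, so its Frobenius norm is $\preccurlyeq1$. This proves flatness.

\paragraph{The divergence at convergence.}
By \eqref{eq:poly}, $\|K\|\le\|\Theta\|=O(1)$. The mixed derivative of $f$ in the $j$th entries of $W_{L+1}$ and $\beta_L$ is $\eps\phi'(\zeta_{L,j})$, so $C_{11}\ge\E\phi'(\zeta_{L,1})^2$. The variable $\zeta_{L,1}$ is conditionally a centered Gaussian, with a variance that is at least one and bounded in probability. For non-constant $\phi$, it follows that $\liminf_NC_{11}>0$.

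By Theorem~\ref{th:descent}(c), the largest eigenvalue $\mu$ of $(I+K)D_\infty$ satisfies $\mu\ge1+\|C\|/(2(1+\|\Theta\|)^3)$. The claim follows from $\Lambda(D_\infty)\ge\frac12(\mu-1-\log\mu)$. \qed

\subsection{Proof of Theorem \ref{th:relu}}\label{app:relu}

Write $F=N^{-1/2}\sum_jg(\theta^j)$, where $\theta^j=(v_j,w_j)$ and $g_i(v,w)=v\max(w\cdot\mathbf{x}_i,0)$. The matrices $K$ and $\Theta$ do not depend on $N$. The first equality in \eqref{eq:zero} gives $\kl[q_0\|p]=O(1)$. Jensen's inequality bounds $Z$ from below, so $p$ is at most a constant times the prior. In this proof, $\Ot$ hides powers of $\log N$, and such bounds hold with probability tending to one.

\paragraph{Step 1: motion of the neurons.}
With $r_k=F(\theta_k)-F(z)-s$,
\[
\theta^j_{k+1}-z^j=(1-h)(\theta_k^j-z^j)-hN^{-1/2}\nabla g(\theta_k^j)^\top r_k .
\]
We have $|s|+\max_j|z^j|=\Ot(1)$ and $\|\nabla g(\theta^j)\|=O(|\theta^j|)$. Induction over $k\le t$ gives $r_k=\Ot(1)$ and $\max_j|\theta_k^j-z^j|\le\Delta$, for a deterministic $\Delta=\Ot(N^{-1/2})$.

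Call neuron $j$ exceptional if initially $|w_j\cdot\mathbf{x}_i|\le\Delta|\mathbf{x}_i|$ for some $i$. By Markov's inequality there are $\Ot(\sqrt N)$ such neurons, and together they change $F$ by $\Ot(N^{-1/2})$. For every other neuron, $g$ is a quadratic polynomial on the ball of radius $\Delta$ around $z^j$. By Chebyshev's inequality, $N^{-1}\sum_j\nabla g(z^j)\nabla g(z^j)^\top=\Theta+\Ot(N^{-1/2})$. A second induction now gives, for all non-exceptional $j$,
\begin{equation}\label{eq:neuron}
\theta_k^j-z^j=N^{-1/2}\nabla g(z^j)^\top B_ks+\Ot(N^{-1}),\qquad r_k=\Theta B_ks-s+\Ot(N^{-1/2}).
\end{equation}
Indeed, the first relation at step $k$ implies the second, and the two together give the first at step $k+1$.

\paragraph{Step 2: a statistic that detects the kink.}
Let $\tau=N^{-1/2+\kappa/2}$. Take a smooth $\psi:\R\to[0,1]$ supported in $[-1,1]$, with $\psi(0)=1$. Put
\[
\Psi(v,w)=\tanh(v)\,\psi(w\cdot\mathbf{x}_1/\tau),\qquad T(\theta)=\sum_j\Psi(\theta^j).
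\]
Under the prior, the summands are independent, centered and bounded, with variance $O(\tau)$. Let $\mathcal A=\{|T|\ge\sqrt N/\log N\}$. Bernstein's inequality and the bound on $p$ give, for a constant $c'>0$,
\begin{equation}\label{eq:bern}
p(\mathcal A)=O\big(e^{-c'/(\tau\log^2N)}\big).
\end{equation}

We now expand $T(\theta_t)$ around $z$. Only the $\Ot(N\tau)$ neurons that start with $|w_j\cdot\mathbf{x}_1|\le2\tau$ contribute. The first and second derivatives of $\Psi$ are $O(\tau^{-1})$ and $O(\tau^{-2})$. The second-order remainders therefore sum to $\Ot(N\tau\cdot\Delta^2/\tau^2)$. The exceptional neurons contribute $\Ot(\sqrt N\Delta/\tau)$, and the errors in \eqref{eq:neuron} contribute $\Ot(1)$. Thus
\[
T(\theta_t)-T(z)=N^{-1/2}\sum_j(\nabla g\,\nabla\Psi)(z^j)\cdot B_ts+\Ot(1/\tau).
\]
The vectors $(\nabla g\,\nabla\Psi)(z^j)$ are independent, with second moment $O(1/\tau)=o(N)$. Their $i$th component has mean
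\[
O(\tau)+\E[v\tanh v]\,(\mathbf{x}_1\cdot\mathbf{x}_i)\int\psi'(u)\,\nu_i(\tau u)\,du .
\]
Here $\nu_i(u)$ is the density of $w\cdot\mathbf{x}_1$ at $u$, multiplied by $\Pr(w\cdot\mathbf{x}_i>0\mid w\cdot\mathbf{x}_1=u)$. For $i\ne1$, the assumption on the inputs makes $\nu_i$ continuous at zero, so the integral tends to zero. For $i=1$, it tends to $-1/(\sqrt{2\pi}|\mathbf{x}_1|)$.

Since $s$ is bounded in probability and $T(z)/\sqrt N\to0$ in probability, there is a constant $\lambda>0$ such that
\[
N^{-1/2}T(\theta_t)=-\lambda(B_ts)_1+o_P(1).
\]
For $t\ge1$ we have $B_t\succeq hI$. Given $z$, the variable $(B_ts)_1$ is therefore Gaussian with variance at least $h^2$. Hence $q_t(\mathcal A)\to1$, and by \eqref{eq:bern} the total variation distance tends to one. Finally,
\[
\kl[q_t\|p]\ge q_t(\mathcal A)\log\frac1{p(\mathcal A)}-\log2\ge N^{1/2-\kappa}
\]
for all large $N$. \qed

\begin{thebibliography}{99}
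\small
\bibitem{Ba} Y.~Ba, J.~de Wiljes, D.~S.~Oliver and S.~Reich. Randomized maximum likelihood based posterior sampling. arXiv:2101.03612, 2021.
\bibitem{Brendle} S.~Brendle. The logarithmic Sobolev inequality for a submanifold in Euclidean space. \emph{Comm. Pure Appl. Math.}, 75, 2022.
\bibitem{Calvo} S.~Calvo-Ord\'o\~nez, J.~Plenk, R.~Bergna, \'A.~Cartea, J.~M.~Hern\'andez-Lobato, K.~Palla and K.~Ciosek. A Gaussian process view on observation noise and initialization in wide neural networks. \emph{AISTATS}, 2026. arXiv:2502.01556.
\bibitem{Chatterjee} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143, 2009.
\bibitem{Duvenaud} D.~Duvenaud, D.~Maclaurin and R.~P.~Adams. Early stopping as nonparametric variational inference. \emph{AISTATS}, 2016.
\bibitem{He} B.~He, B.~Lakshminarayanan and Y.~W.~Teh. Bayesian deep ensembles via the neural tangent kernel. \emph{NeurIPS}, 2020.
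\bibitem{HK} E.~Heintze and H.~Karcher. A general comparison theorem with applications to volume estimates for submanifolds. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 11, 1978.
\bibitem{Hron} J.~Hron, R.~Novak, J.~Pennington and J.~Sohl-Dickstein. Wide Bayesian neural networks have a simple weight posterior: theory and accelerated sampling. \emph{ICML}, 2022. arXiv:2206.07673.
\bibitem{Jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{Kitanidis} P.~K.~Kitanidis. Quasi-linear geostatistical theory for inversing. \emph{Water Resources Research}, 31, 1995.
\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{Lee} J.~Lee, L.~Xiao, S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.
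\bibitem{Liu} C.~Liu, L.~Zhu and M.~Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. \emph{NeurIPS}, 2020.
\bibitem{MMF} D.~Milios, P.~Michiardi and M.~Filippone. A variational view on bootstrap ensembles as Bayesian inference. arXiv:2006.04548, 2020.
\bibitem{Nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2nd edition, 2006.
\bibitem{Oliver} D.~S.~Oliver, N.~He and A.~C.~Reynolds. Conditioning permeability fields to pressure data. \emph{ECMOR V}, 1996.
\bibitem{Osband} I.~Osband, J.~Aslanides and A.~Cassirer. Randomized prior functions for deep reinforcement learning. \emph{NeurIPS}, 2018.
\bibitem{Pearce} T.~Pearce, F.~Leibfried and A.~Brintrup. Uncertainty in neural networks: approximately Bayesian ensembling. \emph{AISTATS}, 2020.
\bibitem{Ramer} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.}, 15, 1974.
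\bibitem{Tiwary} N.~Tiwary, M.~Jhajharia and A.~Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578, 2026.
\bibitem{Wild} V.~D.~Wild, S.~Ghalebikesabi, D.~Sejdinovic and J.~Knoblauch. A rigorous link between deep ensembles and (variational) Bayesian methods. \emph{NeurIPS}, 2023. arXiv:2305.15027.
\bibitem{Zanger} M.~A.~Zanger, Y.~Wu, P.~R.~Van der Vaart, W.~B\"ohmer and M.~T.~J.~Spaan. On the equivalence of random network distillation, deep ensembles, and Bayesian inference. arXiv:2602.19964, 2026.
\end{thebibliography}

\end{document}
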